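\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{theorem}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\bm{X}}
\newcommand{\I}{\bm{I}}
\newcommand{\V}{\bm{V}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bbet}{\widetilde{\bm{\beta}}}
\newcommand{\bbeh}{\widehat{\bm{\beta}}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{A Short Proof of Geometric Ergodicity of Gibbs Algorithms for a Normal Model With a Global-Local Shrinkage Prior}
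\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, elementary proofs of Hamura's geometric ergodicity theorems for Gibbs samplers in linear regression with a global-local shrinkage prior.
First, we treat the main case of a horseshoe local prior and a three-parameter beta global prior.
Jensen's inequality and a convexity argument replace the drift analysis.
The proof needs no restriction on the hyperparameters or the design matrix, so it covers the half-Cauchy global prior in every dimension.
Second, for general local priors, we show that the two- and three-stage samplers are uniformly ergodic, and we remove the moment condition for the former.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The horseshoe prior of \cite{cps2010} is a standard choice for sparse Bayesian regression, and its posterior distribution is usually explored by Gibbs sampling.
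Geometric ergodicity of the sampler is the usual basis for attaching standard errors to the output; see \cite{jh2001}.

The main obstacle to proving geometric ergodicity has been prior mass near zero for the global shrinkage parameter $\tau^2$.
In \cite{job2020} and \cite{bbjj2022}, this parameter is confined to a compact subinterval of $(0,\infty)$.
In \cite{bkp2022}, truncation near zero is relaxed to a finite negative moment of order slightly above $p/2$, with $p$ the number of covariates.
Hamura \cite{h2025} went further for a sampler in a different parameterization.
His main theorem allows a three-parameter beta prior behaving like $(\tau^2)^{a-1}$ at the origin if $a>(\log 2-1/2)p$, apart from some exceptional values of $a$.
The proof, which is the only one we know of, combines a minorization condition, two drift functions, an integration-by-parts identity, estimates in terms of an order statistic of the local variances that depend on the parity of $p$, and a digamma calculation.

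In the first part of this paper, we derive that theorem, for all $a>0$, from two short lemmas.
One says that the conditional distributions drawn from two states overlap when the local variances of the states agree up to a fixed factor.
The other says that, on the logarithmic scale, a step of fixed length from the tails toward the origin greatly increases the posterior density.
The triangle inequality then gives a spectral gap.
No drift function, isoperimetric inequality, or general ergodic theorem is used.

Pairing an overlap bound with the geometry of the target is an established strategy; see \cite{l1999} and \cite{alpw2024}.
It is applied to data augmentation for the Bayesian lasso in \cite{lz2024} and \cite{cq2025}, and to the logarithm of the scale in a scale mixture in \cite{q2026}.
Those arguments pass through isoperimetry and conductance, while \cite{ap2026} starts from the Poincar\'e inequality of a diffusion.
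We use only the radial growth of a convex function, an idea familiar from \cite{mt1996} and \cite{bbcg2008}.
What we add is the observation that the horseshoe sampler has both required properties, and a direct way to combine them.

In the second part, we turn to the other theorem of \cite{h2025}, which concerns general local priors.
There, the same use of Jensen's inequality yields Doeblin's condition.

Sections \ref{sec:horseshoe} and \ref{sec:general} state the results for the horseshoe and general cases, and Section \ref{sec:discussion} comments on their scope.
Complete proofs are in the Supplementary Material at the end of the paper.

\section{The Horseshoe Case}
\label{sec:horseshoe}
\subsection{The model and an algorithm}
Let $\y\in\mathbb{R}^n$, let $\X$ be an $n\times p$ matrix, and let $a',b'>0$.
The model is
\begin{align*}
&\y\sim\mathrm{N}_n(\X\bbe,\sigma^2\I),\qquad \sigma^2\sim\mathrm{IG}(a',b'),\qquad \tau^2\sim\pi_\tau(\tau^2),\\
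&\beta_k\sim\mathrm{N}(0,\sigma^2\tau^2\lambda_k^2),\qquad \lambda_k\sim\frac{2}{\pi}\frac{1(\lambda_k>0)}{1+\lambda_k^2},\qquad k=1,\dots,p,
\end{align*}
where $\pi_\tau$ is a probability density on $(0,\infty)$.
Put $v_k=\tau^2\lambda_k^2$, which is $\tilde\lambda_k^2$ in \cite{h2025}, and write $\bv=(v_k)_{k=1}^p$ and $\V=\mathrm{Diag}(\bv)$.
Densities $p(\cdot)$ and expectations refer to the posterior distribution, with $\y$ omitted from the notation.

Integrating out $\bbe$ and $\sigma^2$ shows that the likelihood of $\bv$ is proportional to
\begin{align}
\ell(\bv)=\frac{s(\bv)^{-(n/2+a')}}{|\I+\X^\top\X\V|^{1/2}},\qquad s(\bv)=b'+\frac12\y^\top(\I+\X\V\X^\top)^{-1}\y. \label{eq:likelihood}
\end{align}
Since $b'\le s(\bv)\le b'+\|\y\|^2/2$, the ratio of any two values of the numerator of $\ell$ is at most
\begin{align}
\kappa=\{1+\|\y\|^2/(2b')\}^{n/2+a'}. \label{eq:kappa}
\end{align}

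Given $\tau^2$, the prior density of $v_k$ is
\begin{align*}
\frac{1}{\pi}\frac{(\tau^2)^{1/2}}{v_k^{3/2}}\frac{1}{1+\tau^2/v_k}
=\frac{1}{\pi}\frac{(\tau^2)^{1/2}}{v_k^{3/2}}\int_0^\infty\frac{1}{\nu_k^2}\exp\Big\{-\frac{1}{\nu_k}\Big(1+\frac{\tau^2}{v_k}\Big)\Big\}d\nu_k.
\end{align*}
Following \cite{ms2016,bkp2022,h2025}, we treat $\bnu=(\nu_k)_{k=1}^p$ as latent variables.
With $\z=(\bbe,\sigma^2,\bnu,\tau^2)$, the joint posterior density is
\begin{align}
p(\z,\bv)\propto h(\z)e^{-S(\z,\bv)}\prod_{k=1}^p\frac{1}{v_k^2},\qquad
S(\z,\bv)=\sum_{k=1}^p\frac{r_k(\z)}{v_k},\qquad
r_k(\z)=\frac{\beta_k^2}{2\sigma^2}+\frac{\tau^2}{\nu_k}, \label{eq:joint}
\end{align}
where
\begin{align*}
h(\z)=\frac{(\tau^2)^{p/2}\pi_\tau(\tau^2)}{(\sigma^2)^{(n+p)/2+a'+1}}\exp\Big(-\frac{\|\y-\X\bbe\|^2+2b'}{2\sigma^2}\Big)\prod_{k=1}^p\frac{e^{-1/\nu_k}}{\nu_k^2}.
\end{align*}
Algorithm 2.1 of \cite{h2025} is the two-stage Gibbs sampler for (\ref{eq:joint}).

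\begin{algo}
\label{algo:horseshoe}
One iteration consists of two steps.
\begin{itemize}
\item
Draw $\z\sim p(\z|\bv)$ by generating, in turn,
\begin{align*}
\sigma^2&\sim\mathrm{IG}(n/2+a',s(\bv)),\\
\bbe&\sim\mathrm{N}_p((\X^\top\X+\V^{-1})^{-1}\X^\top\y,\ \sigma^2(\X^\top\X+\V^{-1})^{-1}),\\
\tau^2&\sim p(\tau^2|\bv)\propto\pi_\tau(\tau^2)\prod_{k=1}^p\frac{(\tau^2)^{1/2}}{v_k+\tau^2},\\
\nu_k&\sim\mathrm{IG}(1,1+\tau^2/v_k),\qquad k=1,\dots,p.
\end{align*}
\item
Draw $\bv\sim p(\bv|\z)$ by generating $v_k\sim\mathrm{IG}(1,r_k(\z))$ independently for $k=1,\dots,p$.
\end{itemize}
\end{algo}

\subsection{Geometric ergodicity}
A chain is \emph{geometrically ergodic} if there are $\rho<1$ and a finite function $C$ such that, from every initial state $x$ and for every $m\ge1$, its distribution after $m$ iterations is within total variation distance $C(x)\rho^m$ of the target.
It is \emph{uniformly ergodic} if $C$ can be taken to be constant.

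The three-parameter beta prior \cite{adc2011} with $a,b,c>0$ is
\begin{align}
\pi_\tau(\tau^2)\propto\frac{(\tau^2)^{a-1}}{(c+\tau^2)^{a+b}}. \label{eq:tpb}
\end{align}
Under (\ref{eq:tpb}), the density of $\xi=\log\tau^2$ is proportional to $e^{a\xi}/(c+e^\xi)^{a+b}$, which is log-concave.
In \cite{h2025}, log-concavity in $\xi$ serves to implement the update of $\tau^2$.
It is also the only property of (\ref{eq:tpb}) that we need.

\begin{thm}
\label{thm:horseshoe}
Let $n$, $p$, $\X$, and $\y$ be arbitrary.
If the prior density of $\log\tau^2$ is log-concave, then Algorithm \ref{algo:horseshoe} generates a geometrically ergodic chain.
In particular, this is so under (\ref{eq:tpb}) for all $a,b,c>0$.
\end{thm}

Theorem 2.1 of \cite{h2025} reaches this conclusion under (\ref{eq:tpb}) in two cases: (i) $a>p/2$; and (ii) $(\log2-1/2)p<a\le p/2$ with $a+p/2$ not an integer.
Both are contained in Theorem \ref{thm:horseshoe}.
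For the half-Cauchy prior on $\tau$, where $a=b=1/2$ and $c=1$, those conditions force $p\le2$, whereas Theorem \ref{thm:horseshoe} allows any $p$, including $p>n$.
Gamma, inverse gamma, and log-normal priors for $\tau^2$ are covered as well.
The proof also applies to the sampler of \cite{bkp2022}; see Remark \ref{rem:bkp}.

\section{The General Case}
\label{sec:general}
\subsection{The model and algorithms}
Now let $\lambda_1,\dots,\lambda_p$ be a priori independent with an arbitrary probability density $\pi_\lambda$ on $\mathbb{R}$, and write $\bla=(\lambda_k)_{k=1}^p$, $\pi_\lambda(\bla)=\prod_{k=1}^p\pi_\lambda(\lambda_k)$, and $t=\tau^2$.
We recall the construction in Section 3.1 of \cite{h2025}, which requires $\X^\top\X$ to be invertible.
Let $\bbeh=(\X^\top\X)^{-1}\X^\top\y$, and fix $d>0$ such that $\bOm=(\X^\top\X)^{-1}-d\I$ is positive definite.
Substitute $\bbe=t^{1/2}\bla\circ\bbet$, where $\circ$ is the entrywise product.
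With a latent vector $\bth\in\mathbb{R}^p$ and $\w=(\bth,\bbet,\sigma^2)$, the target is
\begin{align}
p(\w,t,\bla)\propto(\sigma^2)^{-N-1}e^{-S_0(\w)-S_1(\w,t,\bla)}\pi_\tau(t)\pi_\lambda(\bla), \label{eq:general_joint}
\end{align}
where $N=n/2+p+a'$ and
\begin{align*}
S_0(\w)&=\frac{2b'+\|\y-\X\bbeh\|^2+(\bth-\bbeh)^\top\bOm^{-1}(\bth-\bbeh)+\|\bbet\|^2}{2\sigma^2},\\
S_1(\w,t,\bla)&=\frac{\|t^{1/2}\bla\circ\bbet-\bth\|^2}{2d\sigma^2}.
\end{align*}
Because $\bOm+d\I=(\X^\top\X)^{-1}$, integrating out $\bth$ returns the posterior density of $(\bbet,\sigma^2,t,\bla)$.
Hence, with $S_2(\w,t,\bla)=\|\y-t^{1/2}\X(\bla\circ\bbet)\|^2/(2\sigma^2)$,
\begin{align}
&p(\bla|\w,t)\propto\pi_\lambda(\bla)e^{-S_1(\w,t,\bla)},\qquad p(t|\bla,\bbet,\sigma^2)\propto\pi_\tau(t)e^{-S_2(\w,t,\bla)}, \label{eq:conditionals}\\
&p(t|\bla)\propto\pi_\tau(t)\,\ell(t\,\bla\circ\bla). \label{eq:collapsed}
\end{align}
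Algorithms 3.1 and 3.2 of \cite{h2025} can be written as follows.

\begin{algo}
\label{algo:two}
Draw $\bla\sim p(\bla|\w,t)$, then $t\sim p(t|\bla)$, and then $\w\sim p(\w|t,\bla)$.
\end{algo}

\begin{algo}
\label{algo:three}
Draw $\bla\sim p(\bla|\w,t)$, then $t\sim p(t|\bla,\bbet,\sigma^2)$, and then $\w\sim p(\w|t,\bla)$.
\end{algo}

Both leave (\ref{eq:general_joint}) invariant.
Indeed, from a stationary start, $(t,\bla)$ has the correct marginal distribution after the second draw, and the third draw restores the joint distribution.

\subsection{Geometric ergodicity}
For these samplers, the convergence is uniform in the initial state.

\begin{thm}
\label{thm:general}
\hfill
\begin{itemize}
\item[{\rm(i)}]
Algorithm \ref{algo:two} generates a uniformly ergodic chain for every probability density $\pi_\tau$.
\item[{\rm(ii)}]
Algorithm \ref{algo:three} generates a uniformly ergodic chain if $\pi_\tau$ vanishes outside $(0,\bar t\,]$ for some $\bar t<\infty$.
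\end{itemize}
\end{thm}

This contains Theorem 3.1 of \cite{h2025}, which asserts geometric ergodicity and, in part (i), assumes that $\pi_\tau$ has a finite moment of some positive order.

\section{Discussion}
\label{sec:discussion}
The Supplementary Material of \cite{h2025} shows that the drift function $\sum_k v_k^{-\ep}$ can fail for all small $\ep>0$ when $a$ is small relative to $p$.
By Theorem \ref{thm:horseshoe}, the sampler is geometrically ergodic in those cases too.
Our argument avoids the difficulty because it never calculates the direction in which the chain tends to move.
By reversibility, it is enough to know the shape of the posterior density and that nearby states have overlapping transitions.

Like the theorems of \cite{h2025}, our results are qualitative.
The rates produced by the proofs are far too close to one to guide the choice of a run length.
We have also kept the bounded support assumption for Algorithm \ref{algo:three}.

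\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\bigskip

Theorem \ref{thm:horseshoe} is proved in Section \ref{sec:proof_horseshoe} and Theorem \ref{thm:general} in Section \ref{sec:proof_general}.
The two sections are independent.

\section{Proof of Theorem \ref{thm:horseshoe}}
\label{sec:proof_horseshoe}
By (\ref{eq:joint}), we have $p(\z|\bv)=h(\z)e^{-S(\z,\bv)}/H(\bv)$ for a normalizing constant $H(\bv)$, and the posterior density of $\bv$ is $\varpi(\bv)\propto H(\bv)\prod_kv_k^{-2}$.
Both $H$ and $\varpi$ are positive and finite everywhere, since $\ell$ is, and since the prior density of $v_k$ given $\tau^2$ lies in $(0,1/v_k]$.
Let $M=(n+3p)/2+a'$.

\begin{lem}
\label{lem:overlap}
If $1/L\le v_k/v_k'\le L$ for all $k=1,\dots,p$, then
\begin{align*}
\int\min\{p(\z|\bv),p(\z|\bv')\}d\z\ge e^{-LM}.
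\end{align*}
\end{lem}

\noindent
{\bf Proof.} \ \
Given all the other variables, $1/\sigma^2$ is gamma with shape $(n+p)/2+a'$ and rate greater than $\sum_k\beta_k^2/(2v_k)$.
Likewise, $1/\nu_k$ is exponential with rate greater than $\tau^2/v_k$.
Therefore,
\begin{align}
E[S(\z,\bv)|\tau^2,\bv]\le\{(n+p)/2+a'\}+p=M. \label{eq:mean}
\end{align}
By symmetry, we may assume that $H(\bv')\le H(\bv)$.
Since $0\le S(\z,\bv')\le LS(\z,\bv)$,
\begin{align*}
p(\z|\bv')\ge\frac{h(\z)e^{-LS(\z,\bv)}}{H(\bv)}\ge p(\z|\bv)e^{-LS(\z,\bv)}.
\end{align*}
The last expression is also at most $p(\z|\bv)$, and its integral is at least $e^{-LM}$ by Jensen's inequality and (\ref{eq:mean}).
\hfill$\Box$

\bigskip

Fix $t_0$ with $\pi_\tau(t_0)>0$.
Define $\bu=(u_0,\dots,u_p)\in\mathbb{R}^{p+1}$ by $u_0=\log(\tau^2/t_0)$ and $u_k=\log\lambda_k^2$, and let $\mu$ denote its posterior density.
If $\bu\sim\mu$, then $\bv(\bu)=(t_0e^{u_0+u_k})_{k=1}^p$ has density $\varpi$.

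\begin{lem}
\label{lem:shift}
There is $R>0$ such that the map $T\bu=\bu-R\bu/\|\bu\|$ satisfies
\begin{align*}
\int_{\|\bu\|>2R}\phi(T\bu)\mu(\bu)d\bu\le\frac14\int\phi(\bu)\mu(\bu)d\bu
\end{align*}
for every measurable $\phi\ge0$.
\end{lem}

\noindent
{\bf Proof.} \ \
The prior density $q$ of $\bu$ is the product of that of $u_0$ and the densities $1/\{2\pi\cosh(u_k/2)\}$, $k=1,\dots,p$.
Each factor is a log-concave density on $\mathbb{R}$, so it is bounded and tends to zero at $\pm\infty$.
By (\ref{eq:likelihood}) and the expansion of $|\I+\X^\top\X\V|$ in principal minors, $\mu(\bu)\propto e^{-U(\bu)}s(\bv(\bu))^{-(n/2+a')}$, where
\begin{align*}
U(\bu)=-\log q(\bu)+\frac12\log\Big\{1+\sum_{\emptyset\ne J\subset\{1,\dots,p\}}|\X_J^\top\X_J|\prod_{k\in J}t_0e^{u_0+u_k}\Big\}
\end{align*}
and $\X_J$ consists of the columns of $\X$ indexed by $J$.
The minors are nonnegative, and the logarithm of a sum of exponentials of affine functions is convex by H\"older's inequality.
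(This is the device behind geometric programming; see Section 4.5 of \cite{bv2004}.)
Thus, $U\colon\mathbb{R}^{p+1}\to(-\infty,\infty]$ is convex, $U(\bm0)<\infty$, and $U(\bu)\ge-\log q(\bu)\to\infty$ as $\|\bu\|\to\infty$.

Choose $R_0>0$ such that $U\ge U(\bm0)+1$ on the sphere of radius $R_0$, and let $R\ge R_0$.
By convexity, $U$ grows with slope at least $1/R_0$ along every ray from the origin beyond that sphere.
For $\|\bu\|>2R$, it follows that $U(\bu)\ge U(T\bu)+R/R_0$, and so, by (\ref{eq:kappa}),
\begin{align*}
\mu(\bu)\le\kappa e^{-R/R_0}\mu(T\bu).
\end{align*}
On $\{\|\bu\|>2R\}$, the map $T$ is injective with Jacobian determinant $(1-R/\|\bu\|)^p\ge2^{-p}$.
A change of variables gives the asserted inequality with $2^p\kappa e^{-R/R_0}$ in place of $1/4$, and it remains to take $R$ large.
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:horseshoe}.} \ \
The successive values of $\bv$ form a Markov chain with transition operator $(Pf)(\bv)=E[E[f|\z]|\bv]$.
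In $L^2(\varpi)$, we have $\langle f_1,Pf_2\rangle=E[E[f_1|\z]E[f_2|\z]]$, so $P$ is a self-adjoint, nonnegative definite contraction, as observed in \cite{lwk1994}.

First, we show that $P$ has a spectral gap.
Let $f$ be a bounded measurable function of $\bv$, and put
\begin{align*}
g(\z)=E[f|\z],\qquad D(\bv)=\int\{f(\bv)-g(\z)\}^2p(\z|\bv)d\z,\qquad \Ec=E[D(\bv)]=\langle f,f\rangle-\langle f,Pf\rangle.
\end{align*}
We also regard $f$ and $D$ as functions of $\bu$ through $\bv(\bu)$, and we write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.
Take $R$ and $T$ from Lemma \ref{lem:shift} and let $\ep=\exp(-Me^{8R})$.
If $\|\bu-\bu'\|\le4R$, then $\bv=\bv(\bu)$ and $\bv'=\bv(\bu')$ satisfy the condition of Lemma \ref{lem:overlap} with $L=e^{8R}$.
Integrating
\begin{align*}
\{f(\bv)-f(\bv')\}^2\le2\{f(\bv)-g(\z)\}^2+2\{f(\bv')-g(\z)\}^2
\end{align*}
against $\min\{p(\z|\bv),p(\z|\bv')\}$, we obtain
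\begin{align}
\ep\{f(\bu)-f(\bu')\}^2\le2D(\bu)+2D(\bu')\qquad\text{whenever }\|\bu-\bu'\|\le4R. \label{eq:local}
\end{align}

In the ball $B=\{\|\bu\|\le2R\}$, choose a point $\bu_*$ at which $D$ does not exceed its $\mu$-average over $B$.
Then $D(\bu_*)\int_B\mu(\bu)d\bu\le\Ec$.
Adding a constant to $f$ changes neither $D$ nor $\Var(f)$, so we may assume that $f(\bu_*)=0$.
Set $T\bu=\bu_*$ for $\bu\in B$, leaving $T$ unchanged outside $B$.
Now $\|T\bu-\bu\|\le4R$ for all $\bu$, and Lemma \ref{lem:shift} with $\phi=f^2$ and $\phi=D$ gives
\begin{align*}
\|f\circ T\|_\mu\le\frac12\|f\|_\mu,\qquad\int D(T\bu)\mu(\bu)d\bu\le\Ec+\frac14\Ec.
\end{align*}
By the triangle inequality and (\ref{eq:local}),
\begin{align*}
\Var(f)\le\|f\|_\mu^2\le4\|f-f\circ T\|_\mu^2\le\frac{8}{\ep}\Big(\Ec+\frac54\Ec\Big)=\frac{18}{\ep}\Ec.
\end{align*}
Since bounded functions are dense, every $f\in L^2(\varpi)$ with mean zero satisfies $0\le\langle f,Pf\rangle\le\rho\langle f,f\rangle$, where $\rho=1-\ep/18$.
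As $P$ is self-adjoint, its norm on such functions is at most $\rho$.

Second, we start the algorithm from an arbitrary state $(\z^{(0)},\bv)$.
The inequality $xe^{-x}\le1$ gives $p(\bv|\z)\le\prod_kv_k^{-1}$ for all $\z$.
By Bayes' rule, the density of the first iterate $\bv^{(1)}$ relative to $\varpi$ is therefore bounded:
\begin{align*}
\psi(\bv')=\frac{1}{\varpi(\bv')}\int p(\bv'|\z)p(\z|\bv)d\z=\frac{1}{\varpi(\bv)}\int p(\bv|\z)p(\z|\bv')d\z\le\frac{1}{\varpi(\bv)\prod_kv_k}=:C(\bv).
\end{align*}
By self-adjointness, the relative density of $\bv^{(m)}$ is $P^{m-1}\psi$, and
\begin{align*}
\|P^{m-1}\psi-1\|_{L^1(\varpi)}\le\|P^{m-1}(\psi-1)\|_{L^2(\varpi)}\le C(\bv)\rho^{m-1}.
\end{align*}
Finally, $(\z^{(m+1)},\bv^{(m+1)})$ is generated from $\bv^{(m)}$ by a Markov kernel that carries $\varpi$ to (\ref{eq:joint}).
Its total variation distance from the posterior distribution is thus at most $C(\bv)\rho^{m-1}$ for all $m\ge1$.
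\hfill$\Box$

\begin{remark}
\label{rem:bkp}
The sampler in Section 2.1 of \cite{bkp2022} alternates between $\z$ and $(\lambda_k^2)_{k=1}^p$, instead of $\z$ and $\bv$.
The joint density of these variables has the form (\ref{eq:joint}) with $v_k$, $r_k$, and $h$ replaced by $\lambda_k^2$, $r_k/\tau^2$, and $h/(\tau^2)^p$.
The random variable $S$ is unchanged, and (\ref{eq:mean}) gives $E[S|\lambda_1^2,\dots,\lambda_p^2]\le M$, so Lemma \ref{lem:overlap} carries over.
Lemma \ref{lem:shift} does not involve the sampler.
The proof above, with $(e^{u_k})_{k=1}^p$ in place of $\bv(\bu)$, shows that this sampler too is geometrically ergodic whenever $\log\tau^2$ has a log-concave prior density.
\end{remark}

\section{Proof of Theorem \ref{thm:general}}
\label{sec:proof_general}
We use Doeblin's theorem (Theorem 8 of \cite{rr2004}).
It says that if a Markov kernel $Q$ has an invariant distribution, and $Q^j(x,\cdot)$ dominates one measure of mass $\delta>0$ for all $x$, then $Q^m(x,\cdot)$ is within total variation distance $(1-\delta)^{\lfloor m/j\rfloor}$ of that distribution for all $x$ and $m$.

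Each iteration of either algorithm ends by drawing $\w\sim p(\w|t,\bla)$.
From the first iteration onward, $(t,\bla)$ is therefore a Markov chain, and it is at the same total variation distance from its target as the full state.
It suffices to verify Doeblin's condition for its transition density $Q(t',\bla'|t,\bla)$.

By (\ref{eq:general_joint}), $S_0+S_1$ is gamma with shape $N$ and rate $1$ given all variables except $\sigma^2$.
Hence,
\begin{align}
E[S_0(\w)|t,\bla]\le N. \label{eq:general_mean}
\end{align}
Since $b'>0$ and $\bOm^{-1}$ is positive definite, $(1+\|\bth\|^2+\|\bbet\|^2)/\sigma^2$ is at most a constant multiple of $S_0(\w)$.
As $\|\bla\circ\bbet\|\le\|\bla\|\|\bbet\|$, there is a constant $K$ such that $S_j(\w,t,\bla)\le K(1+t\|\bla\|^2)S_0(\w)$ for $j=1,2$ and all $(\w,t,\bla)$.
As in \cite{h2025}, we note that the normalizing integrals in (\ref{eq:conditionals}) are at most one.
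Thus, for any $\bar t>0$ and all $t,t'\le\bar t$,
\begin{align}
p(\bla'|\w,t)\ge\pi_\lambda(\bla')e^{-A(\bla')S_0(\w)},\qquad p(t'|\bla',\bbet,\sigma^2)\ge\pi_\tau(t')e^{-A(\bla')S_0(\w)}, \label{eq:general_lower}
\end{align}
where $A(\bla')=K(1+\bar t\|\bla'\|^2)$.

For part (i), let $\bar t$ be a median of $\pi_\tau$.
If $t\le\bar t$, then (\ref{eq:general_mean}), (\ref{eq:general_lower}), and Jensen's inequality give
\begin{align}
Q(t',\bla'|t,\bla)=p(t'|\bla')E[p(\bla'|\w,t)|t,\bla]\ge p(t'|\bla')\pi_\lambda(\bla')e^{-NA(\bla')}. \label{eq:doeblin}
\end{align}
The determinant in $\ell(t\,\bla\circ\bla)$ is nondecreasing in $t$, so (\ref{eq:kappa}) gives $\ell(t_2\,\bla\circ\bla)\le\kappa\,\ell(t_1\,\bla\circ\bla)$ for $t_1\le t_2$.
By (\ref{eq:collapsed}), it follows that $\Pr(t>\bar t\,|\bla)\le\kappa\Pr(t\le\bar t\,|\bla)$ for every $\bla$.
From any state, the chain therefore enters $\{t\le\bar t\}$ in one step with probability at least $1/(1+\kappa)$.
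Together with (\ref{eq:doeblin}), this is Doeblin's condition with $j=2$.

For part (ii), we have $t\le\bar t$ from the first iteration onward, and the same argument gives
\begin{align*}
Q(t',\bla'|t,\bla)=E[p(\bla'|\w,t)\,p(t'|\bla',\bbet,\sigma^2)|t,\bla]\ge\pi_\tau(t')\pi_\lambda(\bla')e^{-2NA(\bla')}.
\end{align*}
This is Doeblin's condition with $j=1$.
\hfill$\Box$

\end{document}
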